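# Exact Adversarial Power under Add-remove Heterogeneous Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Courtade measure the protection given by Add-remove Heterogeneous Differential Privacy (AHDP) through the power of an adversary who has seen all but at most $t$ records. As $t\to\infty$, their upper and lower bounds differ by a factor exponential in the alphabet size $k$. We show that one explicit quantity $Z_t^*$ governs the largest possible power for every $t$. Firstly, the power equals $1/Z_t^*$ when $t$ is at most a constant multiple of $k$. Secondly, it equals $1/Z_t^*$ once $t$ exceeds a threshold of order $k^2\log k$. This determines the limit and the exponent of convergence to it. Thirdly, the formula is correct to a factor $1+O(k^{-1/2})$ uniformly in $t$. Finally, it can fail for $t$ of order $k^2$, so the threshold is optimal up to the logarithm. The constants depend only on the range of the privacy demands.

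**Keywords:** Differential Privacy, Personalized Privacy, Multiple Hypothesis Testing

## 1 Introduction

Differential Privacy (DP) [7] limits what a published statistic reveals about one user. When users choose their own privacy levels, the choice may itself reveal their data. Chaudhuri and Courtade [5] introduced AHDP to protect the data and the demand together. To interpret the guarantee, they ask how reliably an adversary can identify a dataset after seeing all but at most $t$ of its records. They call this probability the *power*.

Their main guarantee [5, Proposition 6] states matching bounds for $t=1$. For $t\to\infty$, it places the largest power between $\prod_i\tanh(\epsilon_i/2)$ and $\prod_i(1-e^{-\epsilon_i})$, where $\epsilon_i$ is the strictest demand possible for the $i$-th data value. With twenty values and $\epsilon_i=0.5$, these bounds differ by a factor above $10^4$. We close this gap and study every finite $t$.

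### 1.1 Our Contributions

Let $Z_t^*$ be the largest value, over histograms $u$, of $\sum_v e^{-\sum_i\epsilon_i|u_i-v_i|}$, where $v$ ranges over histograms with at most $t$ records. For demands in a fixed range, we

1. Prove that the largest power is exactly $1/Z_t^*$ for $t\le\frac14\sum_ie^{-\epsilon_i}$, and again for all $t\ge Ck^2\log(2k)$.
2. Deduce that it converges to $\prod_i\tanh(\epsilon_i/2)$, and find the exact exponent of convergence.
3. Prove that $1/Z_t^*$ is correct to a factor $1+O(k^{-1/2})$ for every $t$.
4. Show that equality fails for some $t\ge ck^2$, even for homogeneous DP.

The upper bound and the value of the limit follow from standard arguments. Our main work is constructing mechanisms that meet the bound at finite $t$ and remain private on all datasets.

*Organization:* Section 2 defines the problem. Section 3 states the results, Section 4 outlines the mechanisms, and Section 5 concludes. The longer proofs are in the appendices.

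### 1.2 Related Work

Besides [5], the closest work is that of Cormode, Kulkarni and Srivastava [6]. Their explicit fair mechanism maximizes the common probability of reporting a single bounded count correctly, which is our problem for $k=1$. Rassouli and Varasteh [15] study consistent release of a count under approximate DP. For one count, the geometric mechanism is universally optimal up to post-processing [10, 11]. Brenner and Nissim [3] show that this universality fails for histograms.

AHDP is an instance of metric privacy [4], and personalized add-remove neighbors appear in Jorgensen, Yu and Cormode [14]. Alvim et al. [1] bound Bayesian guessing probabilities under symmetry assumptions on the neighbor graph. ElSalamouny, Chatzikokolakis and Palamidessi [9] bound them for mixtures of priors proportional to $e^{-d(u,\cdot)}$, with equality when a tight-constraints mechanism exists. Our upper bound is their bound for one such prior, and is also a packing argument in the style of Hardt and Talwar [12]. These results do not decide when a single mechanism meets the bound on every hypothesis.

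## 2 Background and Problem Definition

### 2.1 Notation

Let $\mathbb N=\{0,1,\dots\}$. For $v\in\mathbb Z^k$, write $|v|=\sum_iv_i$. The symbols $\wedge$ and $\vee$ denote coordinatewise minimum and maximum, and $e_i$ is the $i$-th unit vector. Points that differ by $\pm e_i$ are *$i$-neighbors*. Logarithms are natural.

### 2.2 Background on AHDP

Let $\mathcal X=\{x_1,\dots,x_k\}$ be the data values. Let $\mathcal W$ be the finite set of possible pairs $(x,\epsilon)$ of a value and a demand, with every value occurring. A dataset $D$ is a finite multiset on $\mathcal W$, and $\Pi(D)$ is its multiset of data values.

**Definition 1 (AHDP [5]).** A mechanism $M$ is $\mathcal W$-AHDP if adding a record $(x,\epsilon)\in\mathcal W$ to any dataset changes the probability of each output event by a factor in $[e^{-\epsilon},e^{\epsilon}]$.

**Definition 2 (Power [5]).** Fix an observed dataset $D_o$ and $t\ge1$. Let $\mathcal H_t$ consist of the datasets formed by adding at most $t$ records to $D_o$. Then
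$$\mathcal P(M,\mathcal H_t)=\sup_\psi\min_{D\in\mathcal H_t}\Pr\{\psi(M(D))=\Pi(D)\},$$
where $\psi$ ranges over randomized tests with values in $\Pi(\mathcal H_t)$.

Let $\mathcal P_t^*$ be the supremum of the power over $\mathcal W$-AHDP mechanisms. Put $\epsilon_i=\min\{\epsilon:(x_i,\epsilon)\in\mathcal W\}$. Unless stated otherwise, $0<\epsilon_i<\infty$, with extremes $\epsilon_{\min}$ and $\epsilon_{\max}$. Write
$$q_i=e^{-\epsilon_i},\quad \bar q=\max_iq_i,\quad \mu=\min\{1,\epsilon_{\min}\},\quad \gamma_i=\tanh(\epsilon_i/2),\quad\gamma=\prod_i\gamma_i.$$
Let $V_t=\{v\in\mathbb N^k:|v|\le t\}$, $U=\{0,\dots,t\}^k$, and
$$d(u,v)=\sum_i\epsilon_i|u_i-v_i|,\qquad Z_t(u)=\sum_{v\in V_t}e^{-d(u,v)},\qquad Z_t^*=\max_{u\in U}Z_t(u).$$
Clipping $u$ to $U$ cannot decrease $Z_t(u)$, so $Z_t^*$ is also the maximum over $\mathbb N^k$.

### 2.3 Issues with the Previous Bounds

The proof in [5] gives $\mathcal P_t^*\le1/Z_t(0)$. It compares every hypothesis with the corner $D_o$, which is wasteful for large $t$. The converse there uses output probabilities proportional to $e^{-d(u,v)}$. The normalizing constant depends on $u$, and this can break privacy.

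**Example 1.** Let $k=1$, $t=2$ and $q=q_1$. That mechanism outputs $0$ with probability $1/(1+q+q^2)$ on input $0$, and with probability $q/(1+2q)$ on input $1$. The ratio exceeds $1/q$.

The lower bounds stated in [5, Proposition 6] are nevertheless implied by our results. We do not use them.

## 3 Characterizing the Power

**Theorem 1.** *Power under AHDP:*

*(A) There is a constant $C$, depending only on $\epsilon_{\min}$ and $\epsilon_{\max}$, such that for all $k$ and $t$,*
$$\frac{1}{1+\min\{\bar q,\,C/\sqrt k\}}\cdot\frac1{Z_t^*}\le\mathcal P_t^*\le\frac1{Z_t^*}.$$

*(B) If $t=1$ or $Z_t(0)\ge(1+\bar q)^2Z_{t-1}(0)$, then $\mathcal P_t^*=1/Z_t^*=1/Z_t(0)$. The second condition holds whenever $t\le\frac14\sum_iq_i$.*

*(C) We have $\mathcal P_t^*=1/Z_t^*$ whenever*
$$t\ge500\,k^2\,\frac{\epsilon_{\max}}{\epsilon_{\min}^2}\,\log\frac{100\,kt\,e^{\epsilon_{\max}}}{\mu}.\tag{1}$$

Parts (B) and (C) are proved in Appendices A and C. Part (A) is proved in Section 3.1 and Appendix D.

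**Corollary 2.** *For fixed $\mathcal W$, as $t\to\infty$,*
$$\mathcal P_t^*=\prod_i\tanh\frac{\epsilon_i}2+\exp\left(-\frac{(1+o(1))\,t}{\epsilon_{\min}^{-1}+\sum_i\epsilon_i^{-1}}\right).$$

The proof is at the end of Appendix C. The next result, proved in Appendix E, shows that the quadratic dependence in (1) is necessary.

**Proposition 3.** *Let all $\epsilon_i$ equal $\epsilon$. For every $k$ above a threshold depending only on $\mu$, there is $t\ge\mu k^2/100$ with $\mathcal P_t^*<1/Z_t^*$.*

**Remark 1.** For a fixed common $\epsilon$, the last $t$ at which the formula fails has order between $k^2$ and $k^2\log k$. If $\epsilon\ge\log k$ and $k$ is large, then (1) holds for all $t\ge10^4k^2$. The last failure then lies between $k^2/100$ and $10^4k^2$.

### 3.1 Reduction to Histograms

Let $\mathcal C$ be the set of functions $f:U\to\mathbb R$ with $f(u')\ge q_if(u)$ for all $i$ and all ordered pairs of $i$-neighbors. Using both orders of a pair shows that $f\ge0$. The set $\mathcal C$ contains the nonnegative constants and each $e^{-d(\cdot,v)}$. It is closed under nonnegative combinations, maxima and minima.

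**Proposition 4.** *$\mathcal P_t^*$ is the maximum of $\min_vf_v(v)$ over families $(f_v)_{v\in V_t}$ in $\mathcal C$ with $\sum_vf_v\equiv1$.*

*Proof.* Form $D_u$ by adding $u_i$ copies of $(x_i,\epsilon_i)$ to $D_o$ for each $i$. A mechanism and a test give such a family, namely $f_v(u)=\Pr\{\psi(M(D_u))=\Pi(D_v)\}$.

Conversely, take a family and any dataset $D$. Let $u_i$ be the count of $x_i$ in $\Pi(D)$ minus its count in $\Pi(D_o)$, clipped to $[0,t]$. Output $\Pi(D_v)$ with probability $f_v(u)$. Adding $(x_i,\epsilon)$ changes $u$ by $0$ or $e_i$, and $\epsilon\ge\epsilon_i$, so the mechanism is $\mathcal W$-AHDP. Its power is at least $\min_vf_v(v)$. The maximum exists by compactness. ∎

The upper bound in Theorem 1(A) follows, since for every $u\in U$,
$$1=\sum_vf_v(u)\ge\sum_ve^{-d(u,v)}f_v(v)\ge Z_t(u)\min_vf_v(v).\tag{2}$$

For lower bounds, suppose that $f_v\in\mathcal C$, that $f_v(v)\ge1$, and that $F=\sum_vf_v$ satisfies
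$$F(u')-q_iF(u)\le(1-q_i)A\quad\text{for all $i$ and all $i$-neighbors }u,u'.\tag{3}$$
Then $A-F\in\mathcal C$. Adding it to one $f_v$ and dividing the family by $A$ gives $\mathcal P_t^*\ge1/A$. For $f_v=e^{-d(\cdot,v)}$, the left side of (3) is at most $(1-q_i^2)Z_t^*$. This proves the factor $1+\bar q$ in Theorem 1(A).

**Remark 2.** The limit $\mathcal P_t^*\to\gamma$ has a short proof that also covers $\epsilon_i\in\{0,\infty\}$. Independent geometric noise on the counts gives $\mathcal P_t^*\ge\gamma$. Inequality (2) at $u_i=\lfloor t/2k\rfloor$ gives the reverse bound in the limit.

### 3.2 An Obstruction to Equality

**Proposition 5.** *Let $w\in U$ satisfy $Z_t(w)<Z_t^*$. Suppose that for every $v\in V_t$, some maximizer $u$ of $Z_t$ has $d(u,v)=d(u,w)+d(w,v)$. Then $\mathcal P_t^*<1/Z_t^*$.*

*Proof.* Otherwise, equality in (2) forces $f_v(u)=e^{-d(u,v)}/Z_t^*$ at every maximizer $u$. Choosing $u$ as in the hypothesis gives $f_v(w)\le e^{d(u,w)}f_v(u)=e^{-d(w,v)}/Z_t^*$. Summing over $v$ gives $1\le Z_t(w)/Z_t^*$, a contradiction. ∎

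**Example 2.** Take $k=3$, $t=2$ and a large common $\epsilon$. The points $e_i$ have the most neighbors in $V_2$, so they are the maximizers of $Z_2$. Every $v\in V_2$ has a zero coordinate, so Proposition 5 applies with $w=0$.

## 4 Mechanisms Attaining the Bound

The functions $e^{-d(\cdot,v)}/Z_t^*$ satisfy the privacy constraints and have the desired diagonal. Their sum is generally less than one. Each mechanism supplies the missing mass in a different way.

**Small $t$:** We put an input-dependent floor under the likelihood ratios with respect to input $0$. A correlation inequality shows that the floor itself satisfies the privacy constraints.

**Large $t$:** We start with geometric noise, which rarely leaves $V_t$. Near the best input, the missing mass is a sum of small monotone functions. Each is assigned to outputs in the direction opposite to its growth. One central output takes the rest.

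**Arbitrary $t$:** We modify each coordinate so that the total mass varies slowly, without raising its maximum. Then (3) completes the mechanism at small cost.

## 5 Conclusion and Future Work

We have found the exact power for small and for large $t$, and its value up to a factor $1+O(k^{-1/2})$ for all $t$. Taking equal demands gives the same improvements for homogeneous add-remove DP [5, Proposition 5].

We have not found the exact value in the intermediate range, where Proposition 3 shows that a different formula is sometimes needed. It also remains open whether the logarithm in (1) can be removed.

## References

[1] M. Alvim, M. Andrés, K. Chatzikokolakis, P. Degano, C. Palamidessi. Differential privacy: on the trade-off between utility and information leakage. arXiv:1103.5188.

[2] A. Berry. The accuracy of the Gaussian approximation to the sum of independent variates. *Trans. AMS*, 1941; C.-G. Esseen. Fourier analysis of distribution functions. *Acta Math.*, 1945.

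[3] H. Brenner, K. Nissim. Impossibility of differentially private universally optimal mechanisms. FOCS 2010.

[4] K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS 2013.

[5] S. Chaudhuri, T. Courtade. Managing correlations in data and privacy demand. CCS 2025. arXiv:2509.02856.

[6] G. Cormode, T. Kulkarni, D. Srivastava. Constrained differential privacy for count data. arXiv:1710.00608.

[7] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[8] B. Efron. Increasing properties of Pólya frequency functions. *Ann. Math. Statist.*, 1965.

[9] E. ElSalamouny, K. Chatzikokolakis, C. Palamidessi. Generalized differential privacy: regions of priors that admit robust optimal mechanisms. In *Horizons of the Mind*, 2014.

[10] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC 2009.

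[11] M. Gupte, M. Sundararajan. Universally optimal privacy mechanisms for minimax agents. PODS 2010.

[12] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[13] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

[14] Z. Jorgensen, T. Yu, G. Cormode. Conservative or liberal? Personalized differential privacy. ICDE 2015.

[15] B. Rassouli, M. Varasteh. Differentially private consistent release of counting queries. arXiv:2607.10952.

## A Proof of Exactness for Small $t$

Notation is local to each appendix, except that Appendices C and E use that of Appendix B.

Write $\mathbf q^v=\prod_iq_i^{v_i}$. A vector in $V_t$ has at most $t$ nonzero coordinates, so $(\sum_iq_i)Z_{t-1}(0)\le tZ_t(0)$. This proves the last sentence of Theorem 1(B).

Put $r=Z_{t-1}(0)/Z_t(0)$ and $c=(1+\bar q)r$. Either hypothesis gives $c\le1$. Let $\nu_s(v)=\mathbf q^v/Z_s(0)$ on $V_s$, with expectation $\mathbb E_s$.

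**A correlation inequality.** Efron's theorem [8] concerns independent integer variables $Y_i$ with log-concave mass functions. It states that $\mathbb E[F(Y)\mid\sum_iY_i=s]$ is nondecreasing in $s$ whenever $F$ is coordinatewise nondecreasing. Applied to geometric variables, it gives $\mathbb E_{t-1}F\le\mathbb E_tF$.

Let $F\ge0$ be a nondecreasing function of $v\wedge u$. Substituting $v=w+e_i$ gives
$$\mathbb E_t[F;\,v_i>u_i]=q_ir\,\mathbb E_{t-1}[F;\,v_i\ge u_i]\le q_ir\,\mathbb E_tF.$$
Let $\xi(v)$ equal $q_i^{-1}$ if $v_i>u_i$, and $q_i$ otherwise. Then
$$\mathbb E_t[\xi F]\le\big(q_i+(1-q_i^2)r\big)\mathbb E_tF\le\big(c+(1-c)q_i\big)\mathbb E_tF.\tag{4}$$

**The mechanism.** Put $\ell_u(v)=e^{-d(u,v)}/\mathbf q^v=\mathbf q^{u-2(u\wedge v)}$. Then $\ell_0=1$ and $\ell_{u+e_i}=\xi\ell_u$. By (4),
$$\mathbb E_t\ell_u\le\prod_i\big(c+(1-c)q_i\big)^{u_i}\le c+(1-c)\mathbf q^u\le1.\tag{5}$$
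The middle step uses $(c+(1-c)a)(c+(1-c)b)\le c+(1-c)ab$ for $a,b\in[0,1]$.

Let $\lambda_u$ be the largest $\lambda$ with $\mathbb E_t(\ell_u\vee\lambda)\le1$. Equality holds at $\lambda_u$, and $\mathbf q^u\le\lambda_u\le1$. Define
$$f_v(u)=\nu_t(v)\,\big(\ell_u(v)\vee\lambda_u\big).$$
These functions sum to one, and $f_v(v)\ge1/Z_t(0)$. By Proposition 4 and (2), it suffices to show that $u\mapsto\lambda_u$ lies in $\mathcal C$.

**Privacy of the floor.** We have $\ell_{u+e_i}\vee q_i\lambda_u\le\xi\,(\ell_u\vee\lambda_u)$, so (4) gives $\lambda_{u+e_i}\ge q_i\lambda_u$.

For the other direction, let $A=\{\ell_u>\lambda_u\}$ and $a=\mathbb E_t[\ell_u;A]$. Then $1-a=\lambda_u\nu_t(A^c)$. We show below that $a\le1/(1+\bar q)$. Given this, every $\lambda>\lambda_u/q_i$ satisfies
$$\mathbb E_t(\ell_{u+e_i}\vee\lambda)\ge q_ia+\lambda\nu_t(A^c)>q_ia+(1-a)/q_i\ge1.$$
Hence $\lambda_{u+e_i}\le\lambda_u/q_i$.

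It remains to bound $a$. For $u=0$, the set $A$ is empty. For $u\ne0$, the bounds $\ell_u\ge\mathbf q^u$ and $\nu_t(A^c)\ge1-a$ give $\mathbb E_t\ell_u\ge a+(1-a)\mathbf q^u$. Comparison with (5) yields $a\le c$. This suffices when $r\le(1+\bar q)^{-2}$.

Now let $t=1$. Then $A$ contains only points $e_j$ with $u_j\ge1$. If $e_j,e_l\in A$ are distinct, then
$$\nu_1(e_j)\ell_u(e_j)=\mathbf q^{u-e_j}/Z_1(0)\le\nu_1(e_l).$$
If $A$ had two or more points, summing cyclically would give $a\le\nu_1(A)$. This forces $\lambda_u=1$ and hence $A=\emptyset$, a contradiction. So $A$ has at most one point, and $a\le1/Z_1(0)\le1/(1+\bar q)$. ∎

## B Estimates for Geometric Noise

Let $N_1,\dots,N_k$ be independent with mass functions $g_i(n)=\gamma_iq_i^{|n|}$. Put $N_0=-\sum_iN_i$, with mass function $g_0$, and put $u_0=t-|u|$. The index $a$ ranges over $0,\dots,k$, and $i$ ranges over $1,\dots,k$.

The point $u+N$ lies in $V_t$ exactly when $u_a+N_a\ge0$ for every $a$. Define
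$$T_a(n)=\sum_{j>n}g_a(j),\qquad\pi_a(u)=T_a(u_a),\qquad\Sigma=\sum_a\pi_a,$$
$$\pi(u)=\Pr\{u+N\notin V_t\}=1-\gamma Z_t(u),\qquad\delta=\min_U\pi=1-\gamma Z_t^*.$$

The events $\{u_i+N_i<0\}$ are independent and decreasing in $N$, while $\{u_0+N_0<0\}$ is increasing. Under a product measure, an increasing and a decreasing event have nonpositive correlation [13]. Bonferroni's inequalities therefore give
$$\Sigma-\Sigma^2/2\le\pi\le\Sigma.\tag{6}$$
Also $\pi_a\le\pi$, and $\pi_a\ge1/2$ when $u_a<0$. So if $\delta<1/2$, every minimizer $u^*$ of $\pi$ satisfies
$$u^*\in V_t,\qquad\Sigma(u^*)\le\delta+(k+1)^2\delta^2/2.\tag{7}$$

For $0<\theta<1$,
$$\mathbb Ee^{\theta\epsilon_iN_i}=\frac{\cosh\epsilon_i-1}{\cosh\epsilon_i-\cosh\theta\epsilon_i}\le\frac1{1-\theta^2}.$$
Consequently,
$$\Pr\{N_0\ge n\}\le(1-\theta^2)^{-k}e^{-\theta\epsilon_{\min}n}.\tag{8}$$

Convolution preserves symmetry and log-concavity. Thus each $g_a$ is nonincreasing on $\mathbb N$, and
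$$\frac{g_0(n'+1)}{g_0(n')}\le\left(\frac{g_0(n)}{g_0(0)}\right)^{1/n}\qquad(n'\ge n\ge1).\tag{9}$$
Finally, $g_a(n+1)\ge e^{-\epsilon_{\max}}g_a(n)$ and $g_0(n)\ge\gamma e^{-\epsilon_{\min}|n|}$.

## C Proof of Exactness for Large $t$

We construct $f_v\in\mathcal C$, for $v\in V_t$, with $f_v(v)\ge\gamma$ and $\sum_vf_v\equiv1-\delta$. Dividing by $1-\delta=\gamma Z_t^*$ then proves Theorem 1(C).

Put $\Lambda=100kte^{\epsilon_{\max}}/\mu$ and $\kappa=\epsilon_{\max}/\epsilon_{\min}$. The numbers $\gamma_i$, $\beta_i:=\Pr\{N_i>0\}$ and $1-e^{-\epsilon_{\min}/4}$ are all at least $2/\Lambda$. The last is also at least $\mu/8$.

### C.1 Scales

Select the $t$ largest of the numbers $g_a(n)$ with $n\ge1$, taking an initial segment of each sequence. Let $z_a$ be the length of the $a$-th segment, and let $\lambda=e^{-L}$ be the smallest number selected. Then $\sum_az_a=t$, so $z\in V_t$.

We have $z_i\le L/\epsilon_{\min}$. Inequality (8) with $\theta=1/2$ gives $z_0\le(2L+k)/\epsilon_{\min}$. Thus $L\ge\epsilon_{\min}t/(3k)-1$, and (1) implies
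$$\lambda\le\Lambda^{-160k\kappa}.\tag{10}$$

If $n\ge0$ and $g_a(n)\le\Lambda^{-3k}$, then $g_a(n+1)\le e^{-\epsilon_{\min}/4}g_a(n)$. This is immediate for $a\ge1$. For $a=0$ it follows from (9), since
$$g_0(n)^2\le\Lambda^{-3k}(4/3)^ke^{-\epsilon_{\min}n/2}\le g_0(0)^2e^{-\epsilon_{\min}n/2}.$$

For $1\le j\le k+6$, let $n_a(j)$ be the largest $n\ge0$ with $g_a(n)\ge\lambda\Lambda^j$. It exists because $g_a(0)\ge\Lambda^{-k}$, and it satisfies $g_a(n_a(j))\le\lambda\Lambda^{j+1}$. The ratio bounds give
$$\lambda\Lambda^{j-1}\le T_a(n_a(j))\le\frac{\lambda\Lambda^{j+1}}{12kt},\qquad0\le z_a-n_a(j)\le\frac{4(j+1)\log\Lambda}{\epsilon_{\min}}.\tag{11}$$

Set $b_0=n_0(1)$, $b_i=n_i(2)$, $c_0=n_0(k+6)$ and $c_i=n_i(7)$. Define
$$S=\{u:u_a\ge b_a\ \forall a\}\ \subseteq\ B=\{u:u_a\ge c_a\ \forall a\}\ \subseteq\ V_t.$$
The point $o=(b_1,\dots,b_k)$ belongs to $S$. For $u\in B$, the nonnegative numbers $u_a-c_a$ sum to $\sum_a(z_a-c_a)\le64k\log\Lambda/\epsilon_{\min}$. With (11), this gives
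$$e^{-d(u,o)}\ge\Lambda^{-128k\kappa},\qquad\Sigma(u)\le\lambda\Lambda^{k+7}\qquad(u\in B).\tag{12}$$
Errors will be measured in units of $\zeta=\lambda^2\Lambda^{2k+14}$. By (10), $16\zeta\le\lambda/\Lambda$.

### C.2 Decomposing the Missing Mass

Define $\phi_a(n)=T_a(n)-T_a(z_a)+\lambda(n-z_a)$. Its increments are $\phi_a(n)-\phi_a(n-1)=\lambda-g_a(n)$. So on $\mathbb N$ it decreases to zero at $z_a$ and then increases, in the weak sense.

We regard $\phi_a$ as a function of $u$ through $u_a$. Then $\sum_a\phi_a=\Sigma-\Sigma(z)$, so $z$ minimizes $\Sigma$ on $V_t$. By (6), (7) and (11),
$$\Sigma(z)-\zeta/2\le\delta\le\Sigma(z)\le\lambda\Lambda^3/6.\tag{13}$$
Together with (6) and (12), this gives
$$\Big|\pi-\delta-\sum_a\phi_a\Big|\le\zeta\quad\text{on }B.\tag{14}$$

Let $\tilde\phi_a(n)=\phi_a(n\vee b_a)+\lambda(b_a-n)_+$. It agrees with $\phi_a$ on $S$. On $U$ we have $0\le\tilde\phi_a\le T_a(b_a)+\lambda kt$, so $\sum_a\tilde\phi_a\le\lambda\Lambda^3/3$.

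For $v\in\mathbb Z^k$ and $\sigma\in\{-1,0,1\}^k$, define
$$G_v(u)=\gamma e^{-d(u,v)},\qquad I_\sigma(u,v)=\prod_{i:\sigma_i\ne0}\frac{\mathbf 1\{\sigma_i(u_i-v_i)>0\}}{\beta_i}.$$
Then $\sum_{v\in\mathbb Z^k}G_v(u)I_\sigma(u,v)=1$. Let $p_\sigma(u)$ be the same sum restricted to $V_t$. By (12),
$$0\le1-p_\sigma\le\lambda\Lambda^{2k+7}\le\min\{1/2,\ \zeta/(\lambda\Lambda^3)\}\quad\text{on }B.\tag{15}$$

Choose $m_i\in\mathbb N$ with $|\log(g_i(m_i)/\lambda)|\le\epsilon_i/2$. Then $m_i>b_i$. Let $\sigma_i(u)=1$ if $u_i\ge m_i$, and $\sigma_i(u)=-1$ otherwise. Let $\tau(u)=(1,\dots,1)$ if $u_0<z_0$, and $\tau(u)=(-1,\dots,-1)$ otherwise. Define
$$\chi=(\tilde\phi_0-\zeta)_+,\qquad
\rho=\begin{cases}(\pi-\delta-\chi\,p_{\tau(u)})/p_{\sigma(u)},&u\in S,\\ \sum_{i\ge1}\tilde\phi_i,&u\notin S.\end{cases}$$

On $S$, (14) and $\pi\ge\delta$ give $\pi-\delta\ge\chi$. Hence $\rho\ge0$. Also on $S$,
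$$p_\sigma\Big(\rho-\sum_{i\ge1}\phi_i\Big)=\Big(\pi-\delta-\sum_a\phi_a\Big)+(\phi_0-\chi)+\chi(1-p_\tau)+(1-p_\sigma)\sum_{i\ge1}\phi_i.$$
Each of the four terms has absolute value at most $\zeta$. So everywhere on $U$,
$$\Big|\rho-\sum_{i\ge1}\tilde\phi_i\Big|\le8\zeta,\qquad\delta+\chi+\rho\le\lambda\Lambda^3.\tag{16}$$

Call a nonnegative function *$\sigma$-monotone* if it is nondecreasing in $\sigma_iu_i$ when $\sigma_i\ne0$, and independent of $u_i$ when $\sigma_i=0$. We use three kinds of such functions.

1. For each of the two values of $\tau$, the function $\chi\mathbf 1\{\tau(u)=\tau\}$ is $\tau$-monotone. This follows from the shape of $\tilde\phi_0$.
2. For $\sigma\in\{\pm1\}^k$, the function $\rho\mathbf 1\{\sigma(u)=\sigma\}$ is $\sigma$-monotone. Indeed, a step $\sigma_i(u)e_i$ preserves $\sigma(u)$. By the choice of $m_i$, it raises $\tilde\phi_i$ by at least $\lambda/\Lambda\ge16\zeta$. By (16), it does not lower $\rho$.
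3. Put $\theta_a=T_a(c_a)$, $\eta_0=\Lambda^{-k-1}$ and $\eta_i=\Lambda^{-2}$. The function $\eta_a(\pi_a-\theta_a)_+$ is $(1,\dots,1)$-monotone for $a=0$ and $(-e_a)$-monotone otherwise. By (11), $\eta_a\theta_a\ge\lambda\Lambda^4$.

### C.3 The Mechanism

Let $h_v(u)=\sum\psi(u)I_\sigma(u,v)$, where the sum runs over these functions $\psi$ with their sign patterns $\sigma$.

A step away from $v$ cannot decrease any term. If $I_\sigma(u,v)>0$, such a step either has direction $\sigma_ie_i$ or changes a coordinate with $\sigma_i=0$. Moreover,
$$0\le h_v\le\lambda\Lambda^{k+3}+(k+1)/\Lambda\le\epsilon_{\min}.$$
So a step away from $v$ in coordinate $i$ multiplies $\frac12+h_v$ by a factor in $[1,q_i^{-2}]$, while it multiplies $G_v$ by $q_i$. Hence
$$G_v\,(\tfrac12+h_v)\in\mathcal C\qquad(v\in\mathbb Z^k).\tag{17}$$

For $v\in V_t$, set
$$f_v=G_v(1+h_v)+R\,\mathbf 1\{v=o\},\qquad R=1-\delta-\sum_{w\in V_t}G_w(1+h_w).$$
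These functions sum to $1-\delta$. The functions of the third kind vanish on $B$, so there $R=\pi-\delta-\chi p_\tau-\rho p_\sigma$. In particular, $R=0$ on $S$, and so $f_v(v)\ge\gamma$ for all $v$. By (17), it remains to prove that $\frac12G_o+R\in\mathcal C$.

### C.4 Privacy of the Remainder

Summing $G_v(1+h_v)$ over $\mathbb Z^k$ and rearranging gives
$$R=\sum_{v\notin V_t}G_v(\tfrac12+h_v)+\Big(\tfrac12\pi-\sum_a\eta_a\pi_a\Big)+\sum_a\eta_a(\pi_a\wedge\theta_a)-(\delta+\chi+\rho).\tag{18}$$
The first three terms lie in $\mathcal C$. For the second, note that it is a nonnegative combination of the $G_v$, since $\sum_a\eta_a\le1/2$.

Fix ordered $i$-neighbors $u,u'$ and write $\nabla f=f(u')-q_if(u)$. We must show $\nabla(\frac12G_o+R)\ge0$. Recall that $\nabla G_o\ge0$.

*Case 1: an endpoint lies outside $B$.* Some $a$ has both $u_a\le c_a$ and $u'_a\le c_a$. Then $\pi_a\wedge\theta_a=\theta_a$ at both endpoints. By (16) and (18),
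$$\nabla R\ge(1-q_i)\eta_a\theta_a-\lambda\Lambda^3\ge0.$$

*Case 2: both lie in $B$, and $u'$ is closer to $o$.* By (16) and (18), $\nabla R\ge-\lambda\Lambda^3$. By (10) and (12),
$$\tfrac12\nabla G_o=\tfrac12(1-q_i^2)G_o(u')\ge\Lambda^{-1-k-128k\kappa}\ge\lambda\Lambda^3.$$

*Case 3: both lie in $B$, and $u'$ is farther from $o$.* Put $F_a=\phi_a-\tilde\phi_a$ and $F=\sum_aF_a$. By (14)–(16), $|R-F|\le12\zeta\le\lambda/2$ on $B$. So $\nabla F\ge\lambda$ implies $\nabla R\ge0$.

We have $F_a(n)=0$ for $n\ge b_a$, and
$$F_a(n-1)-F_a(n)=g_a(n)-2\lambda\ge g_a(b_a)/2\qquad(1\le n\le b_a).$$
Thus each $F_a$ is nonnegative on $B$, and $F\ge\lambda\Lambda/2$ on $B\setminus S$. There are two possible directions.

Suppose $u'=u+e_i$, so that $u_i\ge b_i$. Only $F_0$ can change, and it does not decrease. If $u'\notin S$, then $\nabla F\ge(1-q_i)F(u')\ge\lambda$. If $u'\in S$, then also $u\in S$, and $\nabla R=0$.

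Suppose $u'=u-e_i$, so that $u_i\le b_i$. Then $\nabla F_i\ge\lambda\Lambda^2/2$, and $\nabla F_j\ge0$ for $j\ne0,i$. Furthermore,
$$F_0=\big(\pi_0\vee T_0(b_0)\big)-\big(T_0(b_0)+2\lambda(b_0-u_0)_+\big).$$
The first bracket lies in $\mathcal C$, and the second takes values in $[0,\lambda\Lambda^2/4]$. Hence $\nabla F\ge\lambda\Lambda^2/4\ge\lambda$. This proves Theorem 1(C). ∎

*Proof of Corollary 2.* For large $t$ we have $\mathcal P_t^*=\gamma/(1-\delta)$. Since $\Sigma(z)\ge g_1(z_1+1)\ge\lambda/\Lambda$, (13) gives $\log(1/\delta)=L+O(\log t)$.

Next, $g_a(z_a+1)\le\lambda\le g_a(z_a)$ gives $z_i=L/\epsilon_i+O(1)$. It also gives $z_0=(1+o(1))L/\epsilon_{\min}$, using (8) with $\theta$ arbitrarily close to one and the bound $g_0(n)\ge\gamma e^{-\epsilon_{\min}n}$. Substituting into $\sum_az_a=t$ finishes the proof. ∎

## D Proof of the Uniform Approximation

Here $c$ and $C$ denote positive constants depending only on $\epsilon_{\min}$ and $\epsilon_{\max}$. By Section 3.1 and Theorem 1(B), we may assume that $k$ is large and that $t>\frac14\sum_iq_i$.

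### D.1 One Coordinate

Fix $q,y\in(0,1)$ and $\omega>0$. For $n,v\in\mathbb N$, let
$$z(n)=\sum_{v\ge0}q^{|n-v|}y^v,\qquad p_n(v)=q^{|n-v|}y^v/z(n).$$
The sequence $z$ is log-concave and tends to zero. Let $I$ be the largest interval that contains its maximizers and on which consecutive ratios lie in $[e^{-\omega},e^\omega]$. Let $\hat n$ be the point of $I$ nearest to $n$, and put $m(n)=e^{-\omega|n-\hat n|}z(\hat n)$. Write $\preceq$ for stochastic order, and $P+1$ for the law $P$ shifted by one.

**Lemma 6.** *There is a positive array $K(n,v)$ such that:*

*(i) $K(v,v)=1$, $K(n+1,v)/K(n,v)\in[q,1/q]$, and $K(n,v)=q^{|n-v|}$ for $n\in I$.*

*(ii) $P_n(v)=K(n,v)y^v/m(n)$ is a probability distribution, with $P_n(v+1)\ge qyP_n(v)$ and $P_n\preceq P_{n+1}\preceq P_n+1$.*

*Proof.* We first give a criterion for the stochastic orders. Suppose that $r_n(v)=P_n(v)/P_n(v-1)$ equals $H_v$ for $v\le n$ and $L_v$ for $v>n$, where $H\ge L$ are nonincreasing sequences. Then $r_{n+1}(v+1)\le r_n(v)\le r_{n+1}(v)$, and both orders follow from monotone likelihood ratios. The criterion applies to $p_n$, with $H=y/q$ and $L=qy$.

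Define $K$ on $I$ as in (i), and extend it outward one step at a time. In a step from $n$ to $n'$, call $v$ *ahead* if it is closer to $n'$. As in the fair mechanism of [6], multiply the entries ahead by $1/q$. Multiply the other entries by
$$s_n=\frac{e^{-\omega}-A_n/q}{1-A_n},\qquad A_n=P_n(\text{ahead})=p_n(\text{ahead})\,\frac{z(n)}{m(n)}.$$
This makes $P_{n'}$ sum to one. It also gives $K(v,v)=1$.

Both factors of $A_n$ are nonincreasing as $n$ moves away from $I$. For the first this follows from $p_{n+1}\preceq p_n+1$, and for the second from log-concavity. Thus $s_n$ is nondecreasing in that direction, and clearly $s_n\le1$. At the first step $s_n>q$, because the multiplier $q$ would scale $\sum_vK(n,v)y^v$ by $z(n')/z(n)<e^{-\omega}$. This proves (i).

A step between $v-1$ and $v$ changes only the ratio $r_n(v)$. So the ratios have the two-level form above. The quotient $J_v=H_v/L_v$ equals $q^{-2}$ for steps inside $I$. For other steps it equals $1/(qs_n)\in[q^{-1},q^{-2}]$, and is nonincreasing with the distance from $I$.

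For steps above $I$, $(H_v,L_v)=(qyJ_v,\,qy)$. For steps below $I$, $(H_v,L_v)=(y/q,\,y/(qJ_v))$. Both formulas hold inside $I$. Hence $H$ and $L$ are nonincreasing and at least $qy$, which proves (ii). ∎

### D.2 Choosing the Tilt

Apply this construction with $q=q_i$ in coordinate $i$. Call $w\in\mathbb N^k$ a *peak* if each $w_i$ maximizes $z_i$. Its *mean* is the sum of the means of the laws $p_{i,w_i}$.

At a peak, $p_{i,w_i}([w_i,\infty))\ge1/2$. This is trivial if $w_i=0$, and otherwise follows from $z_i(w_i-1)\le z_i(w_i)$.

We claim that some $y\in[1/8,1)$ has a peak with mean within $1$ of $t$. At $y=1/8$, the only peak is $0$, and its mean is at most $\sum_iq_i/7<t$. As $y\to1$, each $z_i$ converges pointwise to a strictly increasing sequence, so the peaks and their means tend to infinity.

Peaks are locally bounded in $y$, and limits of peaks are peaks. So the set of $y$ having a peak with mean at most $t$ is closed in $[1/8,1)$, as is the set having a peak with mean at least $t$. By connectedness, the two sets meet. For a common $y$, the peaks form a box, and a unit step changes the mean by at most $1$. This proves the claim. Fix such $y$ and $w$.

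Let $Y_i\sim p_{i,w_i}$ be independent. Above $w_i$, the mass function decays with ratio $q_iy$. Hence its values at $w_i$ and $w_i+1$ are at least $c$, and $\operatorname{Var}Y_i\ge c$. With $r=q_i/y$, normalization gives $\sum_{j=0}^{w_i}r^j\le C$. Therefore
$$\sum_{j=0}^{w_i}j^3r^j\le6\Big(\sum_{j=0}^{w_i}r^j\Big)^4\le C,$$
and so $\mathbb E|Y_i-w_i|^3\le C$.

By the Berry–Esseen theorem [2], the distribution function of $|Y|$ is uniformly within $C/\sqrt k$ of the Gaussian one with the same mean and variance. So for a large constant integer $h$, each window $(t-jh,\,t-(j-1)h]$ with $1\le j\le\sqrt k/h$ has probability at least $c/\sqrt k$. Put $\varphi(s)=y^{t-s}\mathbf 1\{s\le t\}$. Summing over the windows gives
$$\mathbb E\varphi(|Y|)\ge c\,\Gamma_0,\qquad\Gamma_0:=\min\Big\{1,\frac1{(1-y)\sqrt k}\Big\}.\tag{19}$$

### D.3 Completing the Mechanism

Let $\Gamma(u)=\mathbb E\varphi(|Y|)$ for independent $Y_i\sim P_{i,u_i}$. We use the standard device of extracting Bernoulli components.

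Lemma 6(ii) gives $P_{i,n}\ge c\,P_{i,n}*\mathrm{Ber}(1/2)$. So the law $Q$ of a sum of any $k-1$ of the variables is a mixture of translates of $\mathrm{Bin}(M,1/2)$, with $M\sim\mathrm{Bin}(k-1,c)$. The mass function $b$ of $\mathrm{Bin}(M,1/2)$ and its first difference $\Delta b$ satisfy
$$\|b\|_\infty,\ \|\Delta b\|_1\le C/\sqrt{M+1},\qquad\|\Delta b\|_\infty\le C/(M+1).$$
Since $\mathbb E(M+1)^{-1}\le1/(ck)$, the same bounds hold for $Q$ with $k$ in place of $M+1$.

We have $\|\varphi\|_\infty=1$ and $\|\varphi\|_1=1/(1-y)$. By Lemma 6(ii), $P_{i,n}$ and $P_{i,n+1}$ can be coupled at expected distance at most one. Hence, for neighbors $u,u'$,
$$\Gamma(u)\le C\Gamma_0,\qquad|\Gamma(u')-\Gamma(u)|\le C\Gamma_0/\sqrt k.\tag{20}$$
No constant so far depends on $\omega$.

Set $f_v(u)=\prod_iK_i(u_i,v_i)$. Then $f_v\in\mathcal C$, $f_v(v)=1$, and
$$F(u):=\sum_{v\in V_t}f_v(u)=W(u)\Gamma(u),\qquad W(u)=y^{-t}\prod_im_i(u_i)\le W(w).$$
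On $\prod_iI_i$ we have $F=Z_t$. In particular, (19) gives $Z_t^*\ge cW(w)\Gamma_0$. By (20), there is a constant $C_1$ such that
$$W(w)\,|\Gamma(u')-\Gamma(u)|\le C_1Z_t^*/\sqrt k$$
for all neighbors. Choose $\omega=C_1/\sqrt k\le1$.

Let $\hat u$ be the projection of $u$ onto $\prod_iI_i$, and let $j=\|u-\hat u\|_1$. Then
$$F(u)=e^{-\omega j}W(\hat u)\Gamma(u)\le e^{-\omega j}\big(Z_t(\hat u)+j\omega Z_t^*\big)\le Z_t^*.$$
For neighbors, it follows that $F(u')\le e^\omega F(u)+\omega Z_t^*\le F(u)+3\omega Z_t^*$. So (3) holds with $A=\big(1+3\omega/(1-\bar q)\big)Z_t^*$. This proves Theorem 1(A). ∎

## E Proof of Failure at Quadratic Size

Here constants depend only on $\mu$, and $k$ is large. Put
$$\theta=\mu/8,\qquad m=\lfloor\theta k/8\rfloor,\qquad\lambda=g_1(m+1),\qquad\xi=1-e^{-\theta^2/2}.$$
Then $\gamma_1e^{-\epsilon}e^{-\theta\epsilon k/8}\le\lambda\le e^{-\theta^2k}$. By (8),
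$$\Pr\{N_0\ge k/2\}\le e^{2\theta^2k-\theta\epsilon k/2}\le e^{-\theta\epsilon k/4}<\lambda.$$
In particular, $g_0(0)\ge1/(2k)$.

Let $s$ be the least $n\ge0$ with $g_0(n)<(1+\xi/2)\lambda$. Then $1\le s\le\lceil k/2\rceil$. By (9), for $n\ge s$,
$$g_0(n+1)/g_0(n)\le(4k\lambda)^{1/k}\le1-\xi.$$
Hence $g_0(n)\le(1-\xi/2)\lambda$ for $n>s$, and $T_0(s)\le\lambda/\xi$. Set $t=km+s+1$, which is at least $\mu k^2/100$.

On $V_t$, write
$$\Sigma(u)+\lambda t=\sum_a\big(T_a(u_a)+\lambda u_a\big).$$
The $a$-th summand has increments $\lambda-g_a(n)$. For $a\ge1$, it is minimized at both $m$ and $m+1$. For $a=0$, it is minimized at $s-1$ or $s$. Outside these pairs, each summand exceeds its minimum by at least $c\lambda$.

The minima can be attained together, by taking one or two coordinates equal to $m+1$ and the rest equal to $m$. Also $\delta\le\min_{V_t}\Sigma\le Ck\lambda$. By (7), every maximizer $u^*$ of $Z_t$ satisfies
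$$\Sigma(u^*)\le\min_{V_t}\Sigma+Ck^4\lambda^2<\min_{V_t}\Sigma+c\lambda.$$
So each maximizer is obtained from $w=(m,\dots,m)$ by raising $j$ coordinates by one, with $j\in\{1,2\}$. In particular, $w$ is not a maximizer. Fix a value of $j$ that occurs. By symmetry, every choice of $j$ coordinates gives a maximizer.

Finally, $t<(k-1)(m+1)$, because $m\le k/64$ and $s\le\lceil k/2\rceil$. Thus every $v\in V_t$ has at least two coordinates that are at most $m$. Raising $j$ of these coordinates in $w$ gives a maximizer $u$ with $d(u,v)=d(u,w)+d(w,v)$. Proposition 5 now proves Proposition 3. ∎
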